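# How Many Resizes Does Elastic Hyperparameter Tuning Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hyperparameter tuning on the cloud can change the size of its cluster as trials are eliminated. Methods such as SEER use this freedom after every elimination round to meet a deadline $T$ and a budget $B$. Resizing is slow in practice, and it has not been known how much of it is needed. Classical scheduling bounds cover only a cluster that is never resized, which can lose a factor of 2.

In this work, we determine what each additional resize is worth. We introduce TAPER, which runs an elimination job on $k$ cluster sizes computed from $B/T$ alone and shrinks the cluster at most $k-1$ times. If each doubling of resources gives no larger a speedup than the previous one, TAPER needs at most $1+1/k$ times the time and cost of any fully elastic schedule. Under Amdahl's law the factor is $\sec^2\frac{\pi}{2k+2}$, so a single resize reduces it from 2 to $4/3$. Both factors are exactly optimal for every $k$. If the sizes may be tailored to the job, the optimal excess is asymptotically $1/(2k)$ and $\pi^2/(12k^2)$, respectively. For arbitrary concave scaling, in contrast, any fixed factor between 1 and 2 takes $\Theta(\log n)$ resizes on $n$ trials in the worst case.

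## 1 INTRODUCTION

Many hyperparameter tuning methods train a large number of configurations briefly, discard the poor ones, and continue with the rest [8, 9]. The number of running trials therefore falls by orders of magnitude during a job. Since one trial cannot use many accelerators efficiently, a cluster that suits the start of the job is wasteful at its end.

Dunlap et al. [2] address this by replacing the fixed cluster with two constraints, a deadline $T$ and a resource-time budget $B$. Their algorithm, SEER, rents a different number of resources in each round, and it outperforms fixed-cluster methods in their experiments. They also list the overhead of resizing among its limitations. In a recent deployment, a newly rented node took about two minutes to become useful [12].

This raises a question that their analysis does not address. *If the cluster may be resized only a few times, how much more time and money does it take to obtain the same model?* One might expect the number of resizes to grow with the number of elimination rounds. We show that for the usual scaling laws it depends only on the loss one is willing to accept.

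We make three contributions. First, we give an algorithm, TAPER, whose worst-case loss with $k$ preset cluster sizes is exactly optimal for each of two standard classes of scaling functions. Second, we find the sharp asymptotic loss when the sizes are tailored to the job. Third, we identify what makes elasticity valuable, namely the *change* in the scaling exponent. The value of resizing is zero when the exponent is constant, and a few resizes capture it when the exponent decreases. Logarithmically many can be needed when the exponent oscillates.

We know of no earlier bound that improves on the factor 2 with a number of resizes independent of the job.

## 2 RELATED WORK

**Successive halving** [8] and **Hyperband** [9] are the basic elimination methods, and **ASHA** [10] and **HyperSched** [13] adapt them to a fixed cluster. **RubberBand** [15] searches greedily for a cheap elastic execution of a given job, while **SEER** [2] builds the job from $T$ and $B$. Thananjeyan et al. study best arm identification with sublinear scaling on a fixed resource [20], and with elastic resources and few rounds [21]. Li et al. [11, 12] optimize GPU rental for a stream of jobs, and their system **BOA Constrictor** handles rescaling through a mixed-integer program. These works do not quantify the worst-case loss from a limited number of resizes.

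The closest results concern a single cluster size. The bounds of Graham [5] and Brent [1] underlie the theorem of Eager, Zahorjan and Lazowska [3], by which a processor count equal to the average parallelism achieves half of the best speedup at half of the best efficiency. Our case $k=1$ is essentially their result. The fact that power-law scaling gains nothing from elasticity corresponds to the constant-power property in speed scaling [17]. Edmonds et al. [4] limit the number of preemptions, but on a fixed machine and for mean response time.

Several of our tools come from elsewhere. Mixing two adjacent levels is standard in voltage scheduling [7], where the choice of a few levels has also been studied [6]. A time-cost model of Amdahl's form appears in work on adaptive batch sizes [14], and two-stage batch schedules are analyzed in [22]. Our randomly shifted grids are a form of dithering [18], and the adversary in Proposition 7 is of the kind used in nonclairvoyant scheduling [16].

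## 3 METHOD

### 3.1 Overview

As in [2], a trial with $p$ resources gains work at rate $\lambda(p)$, and its loss depends only on the work it has received. We treat resources as divisible. Throughout, $\lambda(0)=0$, and on $(0,\infty)$ the function $\lambda$ is positive and *sublinear*: $\lambda(p)$ is nondecreasing and $\lambda(p)/p$ is nonincreasing.

A *job* is a finite sequence of stages. In stage $s$, each of $N_s$ trials receives $w_s>0$ further units of work, where $N_1\ge N_2\ge\dots\ge1$ are integers. The worst trials are eliminated between stages.

A *schedule* runs the job on a cluster of piecewise constant size, shared equally among the surviving trials. A *phase* is a maximal period of constant size, so $k$ phases means $k-1$ resizes. The cost of a schedule is the integral of its cluster size. A job is *$(T,B)$-feasible* if some schedule, with any number of phases, takes time at most $T$ and costs at most $B$. We call such a schedule an *elastic plan*. After splitting stages if necessary, the plan runs stage $s$ on $X_s$ resources for time $t_s$.

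TAPER (Algorithm 1) converts an elastic plan into a schedule with at most $k$ phases. It divides each stage between two neighboring preset sizes and adds up the time needed at each size. It then runs the sizes from largest to smallest. Eliminations occur at the same amounts of work as in the plan, so the same model is returned.

> **Algorithm 1** TAPER
>
> **Require:** plan $(X_s,t_s)$, $T$, $B$, $k$; optionally $P$ (default $B/T$) and exponents $\theta_s$.
> 1. *General mode* (no exponents given): set $\beta=1/k$ and $y_j=j/(k+1-j)$ for $j=1,\dots,k$.
> 2. *Smooth mode* (exponents given): set $\psi=\pi/(2k+2)$, $\beta=\tan^2\psi$ and $y_j=\tan^2(j\psi)$.
> 3. For each stage $s$, set $x_s=X_s/P$ and $(f_{s1},\dots,f_{sk})=\text{SPLIT}(s)$.
> 4. Set $D_j=\sum_s f_{sj}G_s(y_j)$, with $G_s$ as in (1).
> 5. For $j=k,\dots,1$, continue the job on $Py_j$ resources for time $D_j$, stopping when it is complete.

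> **Algorithm 2** SPLIT$(s)$
> 1. Set $z=x_s$ in general mode, and $z=x_s+\beta/(1-\theta_s)\in(0,\infty]$ in smooth mode.
> 2. If $z\le y_1$, return all weight on $y_1$. If $z\ge y_k$, return all weight on $y_k$.
> 3. Otherwise find $j$ with $y_j\le z<y_{j+1}$, and set $v=y_{j+1}-z$.
> 4. Set $u=1/y_j-1/z$ in general mode, and $u=z-y_j$ in smooth mode.
> 5. Return weight $v/(u+v)$ on $y_j$ and weight $u/(u+v)$ on $y_{j+1}$.

### 3.2 Optional Arguments

The scale $P$ trades time against cost, and the default increases both by the same factor.

The *scaling exponent* $\theta(p)\in[0,1]$ is the right derivative of $\log\lambda$ with respect to $\log p$. A user who has profiled the model may supply $\theta_s=\theta(X_s/N_s)$ and use smooth mode. General mode needs no knowledge of $\lambda$.

### 3.3 Computing Phase Lengths

TAPER bounds the time of stage $s$ on $Py$ resources by

$$G_s(y)=\begin{cases}t_s\max\{1,\,x_s/y\}&\text{in general mode,}\\ t_s\,(1-\theta_s+\theta_s x_s/y)&\text{in smooth mode.}\end{cases}\tag{1}$$

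The first bound follows from sublinearity: extra resources do no harm, and multiplying a trial's resources by $y/x_s<1$ slows it by a factor of at most $x_s/y$. It also holds for *skewed* plans, which give different resources to the trials of one stage. In that case we scale all allocations in proportion, and a trial that reaches its planned work waits for the others. The second bound is the tangent line to the stage time as a function of $1/y$.

### 3.4 Example

Consider the SEER plan for $T=10$ minutes and $B=80$ GPU-minutes in [2, §3.4]. It uses 16, 8 and 4 GPUs for $10/7$, $20/7$ and $40/7$ minutes.

With $k=2$, general mode has $P=8$ and cluster sizes 4 and 16. SPLIT divides the middle stage evenly between them. TAPER therefore rents 16 GPUs for $20/7$ minutes and then 4 GPUs for $60/7$ minutes. Whatever $\lambda$ is, it returns SEER's model within 11.5 minutes and 80 GPU-minutes. With $k=1$, it rents 8 GPUs for the same total time and spends at most 91.5 GPU-minutes.

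### 3.5 Comparison with Prior Work

SEER decides which trials to train, and RubberBand finds an elastic plan for a given job. TAPER is a further step applied to such a plan. Its number of resizes does not grow with the number of rounds. Its sizes are also not geometrically spaced, as SEER's are. They are closest together near $B/T$, where a poor choice affects both the deadline and the budget.

## 4 THEORETICAL ANALYSIS

All proofs are in Appendix A. We use two conditions on $\lambda$.

- $\lambda$ is *regular* if $\log\lambda$ is concave in $\log p$, that is, if $\theta$ is nonincreasing. A regular $\lambda$ is concave, because $\lambda'(p)=\theta(p)\lambda(p)/p$.
- $\lambda$ is *batch-concave* if $1/\lambda(1/z)$ is concave in $z$. This is the concavity assumption of [20]. It makes the second line of (1) an upper bound.

The *capped law* $\min\{p,p_{\max}\}$ is regular. *Amdahl's law* $1/(\sigma+(1-\sigma)/p)$, with $0<\sigma<1$, satisfies both conditions, as do power laws.

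We first check that TAPER finishes the job.

**Fact 1.** *TAPER completes the job in each of the following cases:*

1. *General mode, when $\lambda$ is regular.*
2. *General mode, for any sublinear $\lambda$ and a possibly skewed plan, when $X_s$ is nonincreasing or $k=1$.*
3. *Smooth mode, when $\lambda$ is regular and batch-concave.*

The second case includes every SEER plan.

**Theorem 2.** *TAPER takes time at most $T+\beta B/P$ and costs at most $B+\beta PT$. For $P=B/T$, these bounds are $(1+\beta)T$ and $(1+\beta)B$.*

Next we ask whether any method can do better. The *overhead* of a schedule with time $T'$ and cost $B'$ is $\max\{T'/T,\,B'/B\}$. Let $\rho_k(\lambda)$ be the infimum of all $\rho$ such that, for all $T$ and $B$, every $(T,B)$-feasible job has a schedule with at most $k$ phases and overhead at most $\rho$. Define $\rho_k^{\rm pre}(\lambda)$ in the same way, except that the $k$ sizes must be chosen from $\lambda$, $T$ and $B$ before the job is seen. Clearly $\rho_k\le\rho_k^{\rm pre}$.

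Our main result gives the exact worst case for preset sizes.

**Theorem 3.** *Let $k\ge1$.*

*(a) Every regular $\lambda$ has $\rho_k^{\rm pre}(\lambda)\le 1+1/k$, with equality for the capped law.*

*(b) Every regular, batch-concave $\lambda$ has $\rho_k^{\rm pre}(\lambda)\le\sec^2\frac{\pi}{2k+2}$, with equality for Amdahl's law.*

The values do not depend on $p_{\max}$ or $\sigma$. Tailoring the sizes to the job improves only the leading constant of the excess.

**Theorem 4.** *The capped law and Amdahl's law both have $\rho_1=2$. For $k\ge2$, let $\Phi(k)=\frac{2k}{\pi}\tan\frac{\pi}{2k}$.*

*(a) Every regular $\lambda$ has $\rho_{k+8}(\lambda)\le k\ln\frac{k}{k-1}$. The capped law has $\rho_k\ge1+\frac1{2k}$, and hence $\rho_k=1+\frac1{2k}+O(k^{-2})$.*

*(b) Every regular, batch-concave $\lambda$ has $\rho_k(\lambda)\le\Phi(k)$. Amdahl's law has $\rho_k\ge\Phi(k+1)$, and hence $\rho_k=1+\frac{\pi^2}{12k^2}+O(k^{-3})$.*

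For Amdahl's law, the two bounds differ by a single resize.

In both extremal laws, the exponent falls all the way from 1 to 0. The size of this fall controls the value of elasticity for every regular law.

**Theorem 5.** *Let $\lambda$ be regular and let $d=\theta(0^+)-\theta(\infty)$. For all $k\ge1$,*

$$1+\frac{d^2}{6k^2}\le\rho_k(\lambda)\le1+\frac dk.$$

Thus a fixed cluster loses nothing exactly when $\lambda$ is a power law, however poorly that law scales. For every other regular law, the excess cannot decay faster than $k^{-2}$.

Regularity cannot be replaced by concavity.

**Theorem 6.** *Let $H\ge2$ and $M\ge1$ be integers, and let $\lambda$ be the piecewise linear interpolation of $\sqrt p$ at $0,1,H^4,H^8,\dots$. There are $T$, $B$ and a $(T,B)$-feasible successive halving job, with $2M$ stages and elimination rate $H^2$, on which every schedule with $k$ phases has overhead at least*

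$$\Big(1-\frac{k-1}{M}\Big)\frac{2(H^2+1)}{(H+1)^2}.$$

*Conversely, for every concave $\lambda$, every feasible job with $n$ trials has a schedule with at most $k$ phases and overhead at most $n^{1/k}$.*

The second factor tends to 2 as $H$ grows, and the job has $n=H^{4M-2}$ trials. So for any fixed overhead in $(1,2)$, the worst-case number of resizes over concave $\lambda$ is $\Theta(\log n)$.

Finally, one might hope to escape the lower bounds by training trials unevenly or asynchronously. To rule this out, we attach a tuning problem to each job. Let $n=N_1$ and $\tau_i=\sum_{s:N_s\ge i}w_s$. There are $n$ configurations, presented in an unknown order. Configuration $i$ has loss $1/2$ until it has received work $\tau_i$. From then on its loss is 0 if $i=1$, and 1 otherwise. Running the job finds the model of loss 0.

A *policy* for this problem observes all losses and may divide its cluster in any way, changing the allocation finitely often.

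**Proposition 7.** *Let $\lambda$ be concave. Suppose a deterministic policy obtains the model of loss 0 for every order. Then for some order, the cluster it rents, viewed as a function of time, suffices to complete the job with equal sharing.*

The lower bounds in Theorems 3–6 therefore apply to every deterministic tuning policy that obeys the same limit on its cluster.

## 5 SYSTEM DESIGN CONSIDERATIONS

TAPER acquires all of its machines at the start and afterwards only releases them, so it never waits for a new node during a job. If each release stalls training for time $\Delta$, the total delay is at most $(k-1)\Delta$, regardless of the number of rounds. Resources are still reassigned among trials within a phase, as they are in HyperSched. The executor must end each stage by work completed, whereas SEER's executor uses the wall clock.

## 6 NUMERICAL VALUES

We ran no experiments. Table 1 evaluates the formulas above.

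| Resizes $k-1$ | Capped, preset | Amdahl, preset | Amdahl, tailored | Smooth-mode sizes, in units of $B/T$ |
|---|---|---|---|---|
| 0 | 2 | 2 | 2 | 1 |
| 1 | 1.500 | 1.333 | 1.102–1.274 | 0.33, 3 |
| 2 | 1.333 | 1.172 | 1.054–1.103 | 0.17, 1, 5.83 |
| 3 | 1.250 | 1.106 | 1.034–1.055 | 0.11, 0.53, 1.89, 9.47 |
| 4 | 1.200 | 1.072 | 1.023–1.035 | 0.07, 0.33, 1, 3, 13.93 |

**Table 1:** Optimal worst-case overhead in both time and cost.

## 7 CONCLUSION

**Limitations:** We treat resources as divisible, while SEER assigns whole GPUs, and we do not charge for moving resources between trials. Most of our lower bounds are approached as the number of trials grows, and a particular job can lose much less. Proposition 7 does not cover randomized policies that are allowed to fail. For tailored sizes and $k\ge2$, we obtain sharp asymptotics but not exact values.

**Summary:** We determined how quickly a cluster with few resizes approaches a fully elastic one. With $k$ preset sizes, the optimal overhead is $1+1/k$ for regular scaling and $\sec^2\frac{\pi}{2k+2}$ for Amdahl's law. Under these laws, two or three resizes recover most of the worst-case value of elasticity, however large the search is.

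## A PROOFS OF THEORETICAL RESULTS

We begin with two lemmas for the upper bounds. The first shows that sizes can be used in decreasing order.

**Lemma 8.** *Fix sizes $y_1<\dots<y_k$, and let $g_s(y_j)>0$ be the time of stage $s$ at size $y_j$. Suppose that for $i<j$ the ratio $g_s(y_j)/g_s(y_i)$ is nondecreasing in $s$. Suppose also that there are fractions $f_{sj}\ge0$ with $\sum_jf_{sj}=1$ and $\sum_sf_{sj}g_s(y_j)\le D_j$. Then running $y_k,\dots,y_1$ for times $D_k,\dots,D_1$ completes the job.*

*Proof.* The admissible $f$ form a compact set. Choose one that lexicographically maximizes $(\sum_jjf_{1j},\sum_jjf_{2j},\dots)$.

Suppose that $f_{si}>0$ and $f_{s'j}>0$ with $s<s'$ and $i<j$. Move a small fraction $\epsilon$ of stage $s$ from $y_i$ to $y_j$. Move a fraction $\epsilon g_s(y_i)/g_{s'}(y_i)$ of stage $s'$ from $y_j$ to $y_i$. The time at $y_i$ is unchanged, and the time at $y_j$ changes by

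$$\epsilon g_s(y_i)\left(\frac{g_s(y_j)}{g_s(y_i)}-\frac{g_{s'}(y_j)}{g_{s'}(y_i)}\right)\le0.$$

The new fractions are admissible and lexicographically larger, a contradiction.

Hence $f$ can be executed with nonincreasing sizes, spending at most $D_j$ at size $y_j$. By induction over the phases, the run with the full times $D_j$ is at least as far along at the end of each phase. □

For regular $\lambda$ the ratio condition holds, since $\lambda(p)/\lambda(\kappa p)$ is nondecreasing in $p$ for $\kappa>1$, and $N_s$ is nonincreasing. So for regular $\lambda$, *any schedule can be made nonincreasing without using new sizes or increasing its time or cost.*

We now measure sizes in units of $P$. Consider one stage, drop the index $s$, and write $m=xt$ for its planned cost. Our aim is to run it at a random size $y$ with

$$\mathbb E\,G(y)\le t+\beta m,\qquad \mathbb E\,[yG(y)]\le m+\beta t.\tag{2}$$

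**Lemma 9.** *Let $\beta>0$, $G(y)=t(1-\theta+\theta x/y)$ and $z=x+\beta/(1-\theta)$. Then (2) holds if*

$$\mathbb E\,y\le z\qquad\text{and}\qquad \mathbb E[1/y]\le\beta+\frac{(1+\beta)^2}{z-\beta}.$$

*Proof.* We have $G(y)=(1-\theta)t+\theta m/y$. If $\theta=1$, the cost is $m$ and the expected time is at most $\beta m$. If $\theta<1$, the expected cost is at most $(1-\theta)tz+\theta m=m+\beta t$. If $\theta=0$, the time is $t$.

It remains to bound the time for $0<\theta<1$. Put $\kappa=\theta/(1-\theta)$, so that $z-\beta=x+\beta\kappa$. By Cauchy–Schwarz, $(x+\beta\kappa)(1/x+\beta/\kappa)\ge(1+\beta)^2$. Therefore $\mathbb E[1/y]\le\beta+1/x+\beta/\kappa=1/x+\beta/\theta$, which gives $\mathbb E\,G(y)\le t+\beta m$. □

**Proof of Fact 1.** In cases 1 and 3, the true stage times are at most $G_s$, so Lemma 8 applies to them with the fractions from SPLIT.

In case 2, each stage can be run in time exactly $G_s(y)$ by idling when necessary. For $y<y'$, the ratio $\max\{1,x/y'\}/\max\{1,x/y\}$ is nonincreasing in $x$. Hence Lemma 8 applies to $G_s$ when $x_s$ is nonincreasing. For $k=1$ its ratio condition is vacuous. □

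**Proof of Theorem 2.** Regard the output of SPLIT as the distribution of $y$. It suffices to prove (2) and sum over the stages, since $\sum t_s\le T$ and $\sum m_s\le B/P$. In both modes, $y_1=\beta$ and $y_k=1/\beta$.

*General mode.* At a size $y\le x$, the time bound is $t+m(1/y-1/x)$ and the cost bound is $m$. At a size $y\ge x$, they are $t$ and $m+t(y-x)$. This proves (2) when $x\le y_1$, when $x\ge y_k$, and when $x$ equals some $y_j$.

If $y_j<x<y_{j+1}$, the two expectations are $t+m\frac{uv}{u+v}$ and $m+t\frac{uv}{u+v}$. By Cauchy–Schwarz,

$$\frac1u+\frac1v=y_j+\frac{y_j^2}{x-y_j}+\frac1{y_{j+1}-x}\ge y_j+\frac{(1+y_j)^2}{y_{j+1}-y_j}=\frac{j+(k+1)(k-j)}{k+1-j}=k.$$

So $uv/(u+v)\le\beta$.

*Smooth mode.* We verify the conditions of Lemma 9. Note that $z>\beta=y_1$. If $z\ge y_k$, they hold because $1/y_k=\beta$.

Otherwise $\mathbb E\,y=z$. Put $h=\sqrt{y_jy_{j+1}}$. The subtraction formula for the tangent gives $\sqrt{y_{j+1}}-\sqrt{y_j}=(1+h)\tan\psi$, so $y_j+y_{j+1}=\beta(1+h)^2+2h$. Hence

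$$\mathbb E[1/y]=\frac{y_j+y_{j+1}-z}{h^2}=\beta+\frac{2(1+\beta)}h-\frac{z-\beta}{h^2}\le\beta+\frac{(1+\beta)^2}{z-\beta},$$

where the last step maximizes a quadratic in $1/h$. □

The next lemma reduces the lower bounds to a problem on the unit interval. For $q\in[0,1]$ and $r\in(0,1)$, define

$$L_{\rm cap}(q,r)=\max\Big\{\frac qr,\frac{1-q}{1-r}\Big\},\qquad L_{\rm Amd}(q,r)=\frac{q^2}r+\frac{(1-q)^2}{1-r}=1+\frac{(q-r)^2}{r(1-r)}.$$

These are the exponentials of the Rényi divergences of orders $\infty$ and 2 between two Bernoulli distributions. For $R=(r_1,\dots,r_k)$, let $F_R(q)=\min_jL(q,r_j)$. Call a probability measure on $[0,1]$ *balanced* if its mean is $1/2$.

**Lemma 10.** *Let $\lambda$ be the capped law or Amdahl's law, let $L$ be the corresponding function, and let $R$ range over $(0,1)^k$. Then*

$$\rho_k^{\rm pre}\ge\inf_R\ \sup_{\mu\text{ balanced}}\int F_R\,d\mu.$$

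*Moreover, $\rho_k\ge\inf_R\int F_R\,d\mu$ for every balanced $\mu$ with no mass at 0 or 1.*

*Proof.* Take $T=1$ and $B=P$. Define the *price* of a schedule as $T'+B'/P$, which is at most twice its overhead. One unit of work on $N$ trials at size $Py$ has price $(1+y)/\lambda(Py/N)$.

For the capped law, this is proportional to $(1+y)\max\{1,x/y\}$ with $x=Np_{\max}/P$. For Amdahl's law, it is proportional to $(1+y)(1+x^2/y)$ with $x^2=(1-\sigma)N/(\sigma P)$. Put $q=x/(1+x)$ and $r=y/(1+y)$. In both cases, the price at $y$ is $L(q,r)$ times the price at $x$. At size $x$, a fraction $q$ of the price is cost and the rest is time.

Let $Q_P$ be the set of values of $q$ for $N=1,2,\dots$. A balanced measure $\mu_P$ on a finite subset of $Q_P$ defines a job: it has one stage for each $q$, with work chosen so that its price at size $x$ is $2\mu_P(\{q\})$. This job is $(1,P)$-feasible. Any schedule for it whose sizes correspond to $R_P$ has overhead at least $\int F_{R_P}\,d\mu_P$.

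The sets $Q_P$ become dense in $[0,1]$ as $P\to\infty$. Hence every balanced $\mu$ is a weak limit of such measures $\mu_P$. To see this, round $\mu$ to a finite subset of $Q_P$, and restore the mean by mixing in vanishing mass near 0 or 1.

Extend $L$ to $r\in\{0,1\}$ by setting $L(r,r)=1$ and $L(q,r)=\infty$ for $q\ne r$. Then $F_R(q)$ is jointly lower semicontinuous. If $R_P\to R\in[0,1]^k$ along a subsequence, the portmanteau theorem gives

$$\liminf\int F_{R_P}\,d\mu_P\ge\int F_R\,d\mu.$$

If $\mu$ has no mass at 0 or 1, replacing the boundary coordinates of $R$ by $1/2$ cannot increase the right side.

For $\rho_k$, fix $\mu$ first and then pass to a convergent subsequence. For $\rho_k^{\rm pre}$, the sizes $R_P$ do not depend on the job, so we choose the subsequence first and $\mu$ second. Allowing mass at 0 or 1 does not change the supremum, since $F_R$ is continuous for $R\in(0,1)^k$ and $\mu$ can be contracted slightly toward $1/2$. □

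We can now prove the main theorem.

**Proof of Theorem 3.** The upper bounds follow from Fact 1 and Theorem 2. For the lower bounds we use Lemma 10. Adding points to $R$ only lowers $F_R$, so assume $0<r_1<\dots<r_k<1$. Put $r_0=0$ and $r_{k+1}=1$. We place one atom $q_j$ in each gap, for $j=0,\dots,k$.

(a) Let $\delta_j=r_{j+1}-r_j$ and $q_j=r_j/(1-\delta_j)$, so that $1-q_j=(1-r_{j+1})/(1-\delta_j)$. Every $r\in R$ satisfies $r\le r_j$ or $r\ge r_{j+1}$. Hence $F_R(q_j)\ge1/(1-\delta_j)$.

Give $q_j$ weight proportional to $\delta_j(1-\delta_j)$. The measure is balanced, because

$$\sum_j\delta_j(1-\delta_j)(1-2q_j)=\sum_j\big[r_{j+1}(1-r_{j+1})-r_j(1-r_j)\big]=0.$$

The $k+1$ gaps sum to 1, so $\sum_j\delta_j^2\ge1/(k+1)$. Therefore

$$\int F_R\,d\mu\ge\frac{1}{1-\sum_j\delta_j^2}\ge1+\frac1k.$$

(b) Write $r_j=\sin^2\phi_j$ with $\phi_j\in[0,\pi/2]$, and let $\delta_j=\phi_{j+1}-\phi_j$. Set

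$$q_j=\frac{\sin\phi_j\sin\phi_{j+1}}{\cos\delta_j},\qquad\text{so that}\qquad 1-q_j=\frac{\cos\phi_j\cos\phi_{j+1}}{\cos\delta_j}.$$

Then $r_j\le q_j\le r_{j+1}$. Substitution gives $L(q_j,r)=\sec^2\delta_j$ for each $r\in\{r_j,r_{j+1}\}\cap(0,1)$. Since $L(q,r)$ increases as $r$ moves away from $q$, we have $F_R(q_j)=\sec^2\delta_j$.

Give $q_j$ weight proportional to $\sin\delta_j\cos\delta_j$. The measure is balanced, because

$$\sum_j\sin\delta_j\cos\delta_j\,(1-2q_j)=\sum_j\sin\delta_j\cos(\phi_j+\phi_{j+1})=\frac12\sum_j(\sin2\phi_{j+1}-\sin2\phi_j)=0.$$

The $\delta_j$ have average $\psi=\pi/(2k+2)$. On $[0,\pi/2)$, the function $\tan\delta$ is convex and $\sin\delta\cos\delta$ is concave. Jensen's inequality gives

$$\int F_R\,d\mu=\frac{\sum_j\tan\delta_j}{\sum_j\sin\delta_j\cos\delta_j}\ge\frac{\tan\psi}{\sin\psi\cos\psi}=\sec^2\psi.\qquad\square$$

**Proof of Theorem 4.** The lower bounds use the second part of Lemma 10. For $k=1$, put equal mass at $\epsilon$ and $1-\epsilon$. For either law, $\int F_R\,d\mu\ge\frac12(1-\epsilon)^2\big(\frac1r+\frac1{1-r}\big)\ge2(1-\epsilon)^2$. With Theorem 3, this gives $\rho_1=2$.

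*Lower bound in (a).* Let $\mu$ be uniform. The set $\{q:L_{\rm cap}(q,r)\le1+\xi\}$ lies in $[1-(1+\xi)(1-r),\,(1+\xi)r]$, which has length $\xi$. Hence $\int F_R\,d\mu\ge1+\int_0^{1/k}(1-k\xi)\,d\xi=1+\frac1{2k}$.

*Lower bound in (b).* Let $Z=1-2q$ have density $(2k\psi)^{-1}(\sec^2\psi-Z^2)^{-1/2}$ on $[-1,1]$. This density is symmetric, and it integrates to 1 because $\pi-2\psi=2k\psi$.

Fix $r=\sin^2\phi$ and $0<\xi\le\psi$. The condition $L_{\rm Amd}(q,r)\le\sec^2\xi$ says that $|Z-\cos2\phi|\le\tan\xi\sin2\phi$, or equivalently

$$\cos(2\phi+\xi)\le Z\cos\xi\le\cos(2\phi-\xi).$$

It therefore confines $\arccos(Z\cos\xi)$ to an interval of length at most $2\xi$. The derivative of $\arccos(Z\cos\xi)$ has absolute value $(\sec^2\xi-Z^2)^{-1/2}$, which is at least $2k\psi$ times the density. So the condition has probability at most $\xi/(k\psi)$.

A union bound gives $\mu(F_R\le\sec^2\xi)\le\xi/\psi$. Thus

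$$\int F_R\,d\mu\ge\frac1\psi\int_0^\psi\sec^2\xi\,d\xi=\frac{\tan\psi}{\psi}=\Phi(k+1).$$

For the upper bounds, choose units in which $T=B=1$, and let $U$ be uniform on $(0,1)$.

*Upper bound in (b).* Let $\delta=\pi/(2k)$ and $1+\beta=\tan\delta/\delta=\Phi(k)$. Use the sizes $\tan^2((j-U)\delta)$ for $j=1,\dots,k$.

For each stage, take $z$ from Lemma 9 and put $h=(z-\beta)/(1+\beta)$. Choose $\phi\in(0,\pi/2-\delta]$ with $\tan\phi\tan(\phi+\delta)=h$, where the right endpoint corresponds to $h=\infty$. Exactly one angle $(j-U)\delta$ lies in $[\phi,\phi+\delta)$, and it is uniform on that interval. Run the stage at the corresponding size. Integration gives

$$\mathbb E\,y=\frac{\tan(\phi+\delta)-\tan\phi}\delta-1=\beta+(1+\beta)h=z,\qquad\mathbb E[1/y]=\beta+\frac{1+\beta}h.$$

So (2) holds by Lemma 9.

To remove the randomness, write $G_s(y)=a_s+b_s/y$, and let $a=\sum a_s\le1$ and $b=\sum b_s\le1$. Let $y(s)$ be the size of stage $s$. The time is at most $a+V$ and the cost is at most $b+W$, where $V=\sum b_s/y(s)$ and $W=\sum a_sy(s)$. Summing (2) gives $\mathbb EV\le1+\beta-a$ and $\mathbb EW\le1+\beta-b$.

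Since $\mathbb E\sqrt{VW}\le\sqrt{\mathbb EV\,\mathbb EW}$, some value of $U$ has $VW\le(1+\beta-a)(1+\beta-b)$. Multiplying all sizes by $\kappa$ turns $(V,W)$ into $(V/\kappa,\kappa W)$. A suitable $\kappa$ therefore makes both time and cost at most $1+\beta$. Lemma 8 then gives at most $k$ phases.

*Upper bound in (a).* By Lemma 8, assume that $x_s$ is nonincreasing. Let $\delta=1/k$ and $1+\beta=k\ln\frac k{k-1}$. For each stage put $q=x/(1+x)$, so that $m=q(t+m)$. Let $r$ be the unique point $(j-U)\delta$ in the interval $[q(1-\delta),\,q(1-\delta)+\delta)$, on which it is uniform. Run the stage at size $y=r/(1-r)$. For the general-mode bound $G$,

$$G(y)=t+(t+m)\Big(\frac qr-1\Big)_+,\qquad yG(y)=m+(t+m)\Big(\frac{1-q}{1-r}-1\Big)_+.$$

The first positive part has mean $\delta^{-1}\int_{q(1-\delta)}^q(q/r-1)\,dr=q\beta$. By symmetry, the second has mean $(1-q)\beta$. This proves (2).

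So the mean of the vector (time, cost) is at most $(1+\beta,1+\beta)$. By Carathéodory's theorem, this mean lies in a triangle whose vertices are attained at three values of $U$. Move from the mean in direction $(-1,-1)$ to an edge. This yields two schedules and a weight $\alpha\in[0,1]$ such that their combination with weights $\alpha$ and $1-\alpha$ satisfies both bounds.

We realize this combination using a theorem of Stromquist and Woodall [19]: *for $\ell\ge2$ nonatomic probability measures on a circle and any $\alpha\in[0,1]$, some union of at most $\ell-1$ arcs has measure $\alpha$ under each of them.*

Parametrize the job by the work of a surviving trial, and join the ends of this interval to form a circle. Let $\mathcal T_i$ and $\mathcal B_i$ be the time and cost measures of schedule $i$. Apply the theorem to the normalizations of $\mathcal T_2+\mathcal B_2$, $\mathcal T_1+\mathcal B_2$ and $\mathcal T_2+\mathcal B_1$. The resulting set carries an $\alpha$ share of both $\mathcal T_1-\mathcal T_2$ and $\mathcal B_1-\mathcal B_2$. Following schedule 1 on this set and schedule 2 elsewhere gives the required time and cost.

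It remains to count the phases. The job is cut into at most five intervals. On the $i$th, $q$ varies over a range of length $\ell_i$, and $\sum\ell_i\le1$ because $q$ is monotone. The values of $r$ used there are nonincreasing and lie in a half-open interval of length $\ell_i(1-\delta)+\delta$. They therefore number fewer than $\ell_i(k-1)+2$. In total there are fewer than $k+9$ phases. □

**Proof of Theorem 5.** Write $\theta_0=\theta(\infty)$. In this proof sizes are not normalized. For a parameter $c>0$, the price of a schedule is $cT'+B'$, and a size $y$ has coordinate $r=y/(c+y)$.

*Upper bound.* We use only that all exponents lie in $[\theta_0,\theta_0+d]\subseteq[0,1]$ and that Lemma 8 applies. So we may assume $d>0$, and treat $d=0$ by enlarging the interval and taking a limit.

The price of a stage is proportional to $(c+y)/\lambda(y/N)$. The derivative of its logarithm with respect to $\log y$ is $r-\theta(y/N)$. Hence moving the coordinate of the planned size to the nearest point $q$ of $[\theta_0,\theta_0+d]$ does not raise the price. By sublinearity, moving from $q$ to any $r$ multiplies the price by at most $L_{\rm cap}(q,r)$.

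Let $r_j=(\theta_0+jd/k)/(1+d/k)$ for $j=1,\dots,k$. Then $L_{\rm cap}(q,r_j)\le1+d/k$ whenever $\theta_0+(j-1)d/k\le q\le\theta_0+jd/k$. So for every $c$, the sizes $cr_j/(1-r_j)$ admit a schedule of price at most $(1+d/k)(cT+B)$.

We now choose $c$. The fractions $(f_{sj})$ that minimize the price on these sizes form a nonempty convex set. Let $C_+$ be the set of $c$ for which some minimizer has $B'/B\ge T'/T$, and define $C_-$ with the reverse inequality. Both sets are closed in $(0,\infty)$, by compactness and continuity, and together they cover it. Both are nonempty, since $B'/T'$ lies between two fixed positive multiples of $c$.

By connectedness, some $c$ lies in both sets. By convexity, some minimizer for this $c$ has $B'/B=T'/T$. Its overhead is $(cT'+B')/(cT+B)\le1+d/k$. Lemma 8 gives at most $k$ phases.

*Lower bound.* Assume $d>0$. For each $q\in(\theta_0,\theta_0+d)$, regularity gives a point $p_q$ with $\lambda(p)\le\lambda(p_q)(p/p_q)^q$ for all $p$. Take a stage with $N=\lceil cq/((1-q)p_q)\rceil$ trials, planned at size $x=Np_q$. Its price at size $y$, divided by its planned price, is at least

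$$\frac{c+y}{c+x}\Big(\frac xy\Big)^q=(1+o(1))\Big(\frac qr\Big)^q\Big(\frac{1-q}{1-r}\Big)^{1-q}\ge(1+o(1))\big(1+2(q-r)^2\big).$$

Here $c\to\infty$, the error term does not depend on $y$, and the last step is Pinsker's inequality.

Form a job from such stages, with equal planned prices, where $q$ runs over the midpoints of $S$ equal cells of $[\theta_0,\theta_0+d]$. Let $(T,B)$ be the time and cost of this plan. Overhead is at least the ratio of prices. So a schedule with size coordinates $R$ has overhead at least $1+o(1)$ times the average of $1+2\,\mathrm{dist}(q,R)^2$.

For $q$ uniform on the interval, $\Pr(\mathrm{dist}(q,R)\le\xi)\le2k\xi/d$. Hence $\mathbb E\,\mathrm{dist}(q,R)^2\ge d^2/(12k^2)$. The average over midpoints differs from this expectation by $O(1/S)$, uniformly in $R$. Let $c\to\infty$ and then $S\to\infty$. □

**Proof of Theorem 6.** Let $\eta=H^2$ and $P=H^{4M+1}$. The stages have $\eta^{2M-1},\dots,\eta,1$ trials, and we group them into $M$ consecutive pairs. In pair $i$, the plan gives each trial $H^{4i}$ resources, so the two cluster sizes are $PH$ and $P/H$. Choose the work so that the two stages last $1/H$ and 1. Then $T=M(1+1/H)$ and $B=PT$. With price $T'+B'/P$, each pair has planned price $2(1+1/H)$.

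The concave function $\lambda$ lies below the extensions of its two segments that meet at $H^{4i}$. That is,

$$\frac{\lambda(zH^{4i})}{\lambda(H^{4i})}\le\frac{\min\{\eta z+1,\ \eta+z\}}{\eta+1}.$$

A pair run entirely at one size $Py$ has $z=y/H$ in its first stage and $z=Hy$ in its second. It therefore takes time at least

$$\frac{\eta+1}{\eta y+H}+\frac{\eta+1}{\eta+Hy}\ge\frac{4(\eta+1)}{(\eta+H)(1+y)}.$$

Its price is then at least $4(\eta+1)/(\eta+H)$, which is $2(H^2+1)/(H+1)^2$ times the planned price. With $k$ phases, at least $M-k+1$ pairs are run at one size. This proves the lower bound.

For the converse, divide the stages into at most $k$ consecutive groups, such that the largest and smallest trial counts in each satisfy $N_+\le n^{1/k}N_-$. Suppose the plan spends time $t$ on a group, with $\bar p$ resources per trial on average over that time. Its cost there is at least $N_-\bar pt$. By Jensen's inequality, a cluster of size $N_+\bar p$ finishes the group within time $t$, at cost at most $N_+\bar pt$. □

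**Proof of Proposition 7.** We label the configurations while the policy runs. When $i$ of them are unlabeled, the first of these to reach work $\tau_i$ receives label $i$, with ties handled one at a time. Unlabeled configurations show loss $1/2$. Since $\tau_n\le\dots\le\tau_1$, the observations are consistent with the order that results. The policy can succeed only after all labels have been assigned.

Let $V(t)$ be the total work done, not counting work on configuration $i$ beyond $\tau_i$. Let $N(v)$ be the number of trials that equal sharing is running when its total work is $v$. This is a nonincreasing function of $v$. While $i$ configurations are unlabeled, we have $V<i\tau_i+\sum_{j>i}\tau_j$, and hence $N(V)\ge i$.

Let $y(t)$ be the policy's cluster size. By concavity and then sublinearity,

$$V'(t)\le i\,\lambda\big(y(t)/i\big)\le\Gamma(t,V(t)),\qquad\text{where }\Gamma(t,v)=N(v)\,\lambda\big(y(t)/N(v)\big).$$

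Until it finishes, equal sharing on the same cluster has total work $V_*$ with $V_*'=\Gamma(t,V_*)$. Since $\Gamma$ is nonincreasing in $v$, the difference $V-V_*$ cannot increase while it is positive. It starts at zero, so $V\le V_*$. When the policy succeeds, $V=\sum_i\tau_i$, and so equal sharing has completed the job. □
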